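# A Single Induction for Learning from Drifting Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Barve and Long that a class of VC-dimension $d$ can be learned agnostically to within $\epsilon$ when the distribution of the examples drifts by $O(\epsilon^3/(d\log(1/\epsilon)))$ per trial. We give a short proof that starts from the definition of the VC-dimension. One induction on the sample size replaces symmetrization, Hoeffding's inequality, the union bound and Sauer's lemma. The same induction yields their $O(\epsilon^2/(d\log(1/\epsilon)))$ condition for consistent algorithms, and both results come with smaller constants. For completeness, we also prove their necessary condition of $O(\epsilon^3/d)$.

## 1 Introduction

In Bartlett's models of a drifting environment [Bar92], a learner receives independent examples $(x_1,y_1),(x_2,y_2),\ldots$ and must predict each label $y_t\in\{0,1\}$ from $x_t$ and the earlier examples. The distributions of consecutive examples are within $\gamma$ in total variation distance. In the *agnostic* model, the learner's probability of a mistake should eventually be within $\epsilon$ of that of the best member of a class $F$. In the *solid* model, a fixed member of $F$ supplies the labels, and every consistent learner should eventually err with probability at most $\epsilon$.

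Let $d=\mathrm{VCdim}(F)$. The main theorem of Barve and Long [BL97, Theorem 3] says that, for $\epsilon\le 1/100$,

$$\gamma\le\frac{\epsilon^3}{100000\,d\ln(1/\epsilon)}$$

suffices for agnostic learning. They also showed that $\gamma\le\epsilon^2/(800\,d\ln(1/\epsilon))$ suffices for solid learning [BL97, Theorem 4].

In this paper, we derive both results from one lemma, for the same algorithms, with $96$ in place of $100000$ and $27$ in place of $800$.

Barve and Long adapted the two-sample argument of Vapnik and Chervonenkis [VC71] and its noise-free version [BEHW89]. Long [Lon99] later removed the logarithm from the agnostic condition. The proofs of that refinement known to us use chaining, and we do not reprove it.

The simplest earlier route that we know is that of Mohri and Muñoz Medina [MM12] (see also [MU23]). They split the error into a drift term, which is immediate, and a uniform deviation for independent examples, which carries all of the difficulty. If one keeps only what the theorem of Barve and Long needs, that deviation is bounded in four steps:

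1. introduce a second sample;
2. exchange the two samples according to random signs;
3. combine a subgaussian estimate with a union bound over labelings [Mas00];
4. count the labelings using Sauer's lemma [Sau72], which has its own inductive proof.

Portier's recent streamlining of the Vapnik–Chervonenkis inequalities [Por26] has the same structure.

We keep the split, but replace the four steps by an induction about as long as the one needed for step 4 alone. The new idea is to apply the induction directly to the deviation. For a $\{0,1\}$-valued function $g$ with mean $D(g)$ under a distribution $D$,

$$1+\lambda\big(D(g)-g(z)\big)=(1-\lambda)+\lambda\,\mathbf 1[g(z)=0]+\lambda\sum_u D(u)\,\mathbf 1[g(u)=1]. \tag{1}$$

Multiplying by the left side and maximizing over a class therefore leads to three classes: the whole class, the functions that are $0$ at a random point, and the functions that are $1$ at a random point. These are the classes that occur in the inductive proof of Pajor's form of Sauer's lemma [Paj85]. The point $u$ is all that remains of the second sample. Since the induction handles one example at a time, it does not matter that their distributions differ.

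Several ingredients are borrowed. The observation (4) below is the key step of Pajor's lemma. Weighted counts of shattered sets were used for another purpose by Alon, Hanneke, Holzman and Moran [AHHM21]; see also [SST26] for related counting arguments. For a single function, a product of factors of the form (1) is the familiar betting martingale (see [WR24]). The identity (1) is akin to the standard way of simulating a noisy channel by an erasure channel. We have not seen these combined to prove Lemma 3, or that lemma stated elsewhere.

For the necessary condition, we analyze the construction of Barve and Long by Assouad's method [Ass83], and claim no new idea.

## 2 Preliminaries

### 2.1 Definitions

As in [BL97], all domains are countable. Write $[m]=\{1,\ldots,m\}$. For a distribution $D$ on $Z$ and $g:Z\to\{0,1\}$, let $D(g)=\sum_u D(u)g(u)$. Let $d_{TV}(D,D')$ be the supremum of $|D(g)-D'(g)|$ over all such $g$. A sequence of distributions is *$\gamma$-admissible* if its consecutive members are within $\gamma$ in this distance.

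A class $G$ of functions from $Z$ to $\{0,1\}$ *shatters* a tuple $(z_i)_{i\in S}$ if

$$\{(g(z_i))_{i\in S}:g\in G\}=\{0,1\}^S.$$

In particular, the empty tuple is shattered exactly when $G\neq\emptyset$. The greatest length of a shattered tuple is $\mathrm{VCdim}(G)$.

Throughout, $F$ is a class of at least two functions from $X$ to $\{0,1\}$ with finite VC-dimension $d$, so that $d\ge1$. For $h:X\to\{0,1\}$, put $\ell_h(x,y)=|h(x)-y|$, and let $\ell_F=\{\ell_f:f\in F\}$.

A *prediction strategy* maps the first $t-1$ examples to a hypothesis $h_t:X\to\{0,1\}$. When the examples $z_i=(x_i,y_i)$ are drawn independently from distributions $P_i$, its probability of a mistake on trial $t$ is $\mathbf E\,P_t(\ell_{h_t})$.

The class $F$ is *agnostically $(\epsilon,\gamma)$-learnable* if some strategy and some $t_0$ satisfy

$$\mathbf E\,P_t(\ell_{h_t})\le\inf_{f\in F}P_t(\ell_f)+\epsilon$$

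for every $\gamma$-admissible sequence $P_1,P_2,\ldots$ on $X\times\{0,1\}$ and every $t\ge t_0$.

A strategy is *consistent* if it outputs a member of $F$ that agrees with all past examples whenever one exists. The class $F$ is *solidly $(\epsilon,\gamma)$-learnable* if each consistent strategy has a $t_0$ with the following property. Whenever the $x_i$ are drawn from a $\gamma$-admissible sequence and labeled by a fixed $f\in F$, the probability of a mistake is at most $\epsilon$ on every trial $t\ge t_0$.

### 2.2 Tools

The sufficient conditions use only $\mathbf E\ln Y\le\ln\mathbf E\,Y$, the bound $1+x\le e^x$, and

$$\ln(1+x)\ge x-x^2\quad(|x|\le 1/2),\qquad\qquad \ln(1+x)\ge x/2\quad(0\le x\le1).$$

We also note two consequences of the definitions. First, $\mathrm{VCdim}(\ell_F)\le d$. Indeed, the vectors $(\ell_f(x_i,y_i))_i$ and $(f(x_i))_i$ differ by flipping a fixed set of coordinates, so if $\ell_F$ shatters the pairs then $F$ shatters the $x_i$.

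Second, suppose $P_1,P_2,\ldots$ is $\gamma$-admissible and $t>m$, and let $\bar P=\frac1m\sum_{i=t-m}^{t-1}P_i$. By the triangle inequality,

$$d_{TV}(\bar P,P_t)\le\frac1m\sum_{j=1}^m j\gamma=\frac{(m+1)\gamma}{2}. \tag{2}$$

## 3 Sufficient Conditions

This section proves two theorems.

**Theorem 1** *If $0<\epsilon\le1$ and*

$$\gamma\le\frac{\epsilon^3}{72\,d\ln(4/\epsilon)},$$

*then $F$ is agnostically $(\epsilon,\gamma)$-learnable.*

**Theorem 2** *If $0<\epsilon\le1$ and*

$$\gamma\le\frac{\epsilon^2}{20\,d\ln(4/\epsilon)},$$

*then $F$ is solidly $(\epsilon,\gamma)$-learnable.*

For $\epsilon\le1/100$ we have $\ln(4/\epsilon)\le\frac43\ln(1/\epsilon)$. These theorems therefore contain Theorems 3 and 4 of [BL97], with the constants stated in the introduction.

### 3.1 A Uniform Estimate by Induction

Let $z_1,\ldots,z_m$ be drawn independently from distributions $D_1,\ldots,D_m$ on $Z$, and fix $0<\lambda\le1$. For $g:Z\to\{0,1\}$, define

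$$M_m(g)=\prod_{i=1}^m\Big(1+\lambda\big(D_i(g)-g(z_i)\big)\Big).$$

Every factor is nonnegative, and we take the supremum of $M_m$ over an empty class to be $0$. For $S\subseteq[m]$, let $s_G(S)$ be $1$ if $G$ shatters $(z_i)_{i\in S}$, and $0$ otherwise.

**Lemma 3** *For every class $G$ of functions from $Z$ to $\{0,1\}$,*

$$\mathbf E\,\sup_{g\in G}M_m(g)\ \le\ \mathbf E\sum_{S\subseteq[m]}\lambda^{|S|}s_G(S).$$

**Proof:** Call the left side $W_m(G)$. We use induction on $m$, for all $G$ at once. When $m=0$, both sides equal $\mathbf 1[G\ne\emptyset]$.

Let $m\ge1$, and write $G_{u,b}=\{g\in G:g(u)=b\}$. Expand the last factor of $M_m(g)$ by (1), and maximize each term separately:

$$\sup_G M_m\le(1-\lambda)\sup_G M_{m-1}+\lambda\sup_{G_{z_m,0}}M_{m-1}+\lambda\sum_u D_m(u)\sup_{G_{u,1}}M_{m-1}.$$

Since $z_m$ has distribution $D_m$ and is independent of $z_1,\ldots,z_{m-1}$, taking expectations gives

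$$W_m(G)\le\sum_u D_m(u)\Big[(1-\lambda)W_{m-1}(G)+\lambda W_{m-1}(G_{u,0})+\lambda W_{m-1}(G_{u,1})\Big].$$

For each fixed $u$, apply the induction hypothesis to these three classes. Writing the average over $u$ as an expectation over $z_m$, we get

$$W_m(G)\le\mathbf E\sum_{S\subseteq[m-1]}\lambda^{|S|}\Big[(1-\lambda)s_G(S)+\lambda s_{G_{z_m,0}}(S)+\lambda s_{G_{z_m,1}}(S)\Big]. \tag{3}$$

If one of the two subclasses shatters a tuple, then so does $G$. If both do, then $G$ also shatters the tuple extended by $z_m$. Hence

$$s_{G_{z_m,0}}(S)+s_{G_{z_m,1}}(S)\le s_G(S)+s_G(S\cup\{m\}). \tag{4}$$

The bracket in (3) is thus at most $s_G(S)+\lambda s_G(S\cup\{m\})$, and summing over $S$ gives the claim. □

Taking logarithms puts the lemma in the form that we apply.

**Corollary 4** *Suppose $\mathrm{VCdim}(G)\le d$ and $0<\theta\le1$. If $\hat g$ is any random member of $G$, possibly depending on $z_1,\ldots,z_m$, then*

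$$\mathbf E\sum_{i=1}^m\ln\Big(1+\lambda\big(D_i(\hat g)-\hat g(z_i)\big)\Big)\le d\ln\frac1\theta+\theta\lambda m.$$

**Proof:** The left side is $\mathbf E\ln M_m(\hat g)\le\ln\mathbf E\sup_G M_m$. Since $s_G(S)=0$ when $|S|>d$, we always have $s_G(S)\le\theta^{|S|-d}$. By Lemma 3,

$$\mathbf E\sup_G M_m\le\theta^{-d}\sum_{S\subseteq[m]}(\theta\lambda)^{|S|}=\theta^{-d}(1+\theta\lambda)^m\le\theta^{-d}e^{\theta\lambda m}.\qquad\square$$

The two theorems now correspond to two choices of $\lambda$.

**Proof (of Theorem 1):** Put $\lambda=\theta=\epsilon/4$ and $m=\lceil16d\ln(4/\epsilon)/\epsilon^2\rceil$. Then $d\ln(1/\theta)\le\lambda^2m$. Also $m+1\le18d\ln(4/\epsilon)/\epsilon^2$, so $(m+1)\gamma\le\epsilon/4$.

On trial $t>m$, output an $h\in F$ that minimizes

$$L(h)=\frac1m\sum_{i=t-m}^{t-1}\ell_h(z_i),$$

breaking ties by a fixed rule. Apply Corollary 4 to these $m$ examples, with $G=\ell_F$ and $\hat g=\ell_h$. Since $\ln(1+\lambda x)\ge\lambda x-\lambda^2$ for $|x|\le1$, it gives

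$$\lambda m\,\mathbf E\big[\bar P(\ell_h)-L(h)\big]-\lambda^2m\le2\lambda^2m.$$

So, for each fixed $f\in F$,

$$\mathbf E\,\bar P(\ell_h)\le\mathbf E\,L(h)+3\lambda\le\mathbf E\,L(f)+3\lambda=\bar P(\ell_f)+3\epsilon/4.$$

By (2), replacing $\bar P$ by $P_t$ at both ends costs at most $(m+1)\gamma\le\epsilon/4$ in total. Hence $\mathbf E\,P_t(\ell_h)\le P_t(\ell_f)+\epsilon$. □

**Proof (of Theorem 2):** Put $\lambda=1$, $\theta=\epsilon/4$ and $m=\lceil8d\ln(4/\epsilon)/\epsilon\rceil$. Then $d\ln(1/\theta)\le\epsilon m/8$. Also $m+1\le10d\ln(4/\epsilon)/\epsilon$, so $(m+1)\gamma/2\le\epsilon/4$.

Let $f$ be the target and $P_i$ the distribution of $z_i=(x_i,f(x_i))$. This sequence is again $\gamma$-admissible. On trial $t>m$, a consistent strategy outputs an $h\in F$ with $\ell_h(z_i)=0$ for all $i<t$. Applying Corollary 4 to the last $m$ examples as before,

$$\frac m2\,\mathbf E\,\bar P(\ell_h)\le\mathbf E\sum_{i=t-m}^{t-1}\ln\big(1+P_i(\ell_h)\big)\le\frac{\epsilon m}8+\frac{\epsilon m}4.$$

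Thus $\mathbf E\,\bar P(\ell_h)\le3\epsilon/4$, and (2) gives $\mathbf E\,P_t(\ell_h)\le\epsilon$. □

## 4 A Necessary Condition

Barve and Long also proved that, for $\epsilon\le1/1100$, agnostic learning requires $\gamma<1100000\,\epsilon^3/d$ [BL97, Theorem 18]. In their construction, the labels of $d$ shattered points begin as fair coin flips and drift in unknown directions just before the trial of interest. Following Assouad's method, we compare two choices of directions that differ at one point. This avoids both identifying the optimal algorithm and estimating binomial tails.

**Theorem 5** *If $0<\epsilon\le1/3$ and $\gamma>81\epsilon^3/d$, then $F$ is not agnostically $(\epsilon,\gamma)$-learnable.*

**Proof:** Fix a strategy, a trial $t$, and points $a_1,\ldots,a_d$ shattered by $F$. Put $b=3\epsilon$ and $b_i=\max\{0,\,b-2\gamma|t-i|\}$. For $c\in\{0,1\}^d$, define

$$P_i^c(a_j,c_j)=\frac{1+b_i}{2d},\qquad P_i^c(a_j,1-c_j)=\frac{1-b_i}{2d}.$$

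Consecutive distributions are at distance $|b_{i+1}-b_i|/2\le\gamma$. Some member of $F$ takes the value $c_j$ at every $a_j$, so each hypothesis $h$ satisfies

$$P_t^c(\ell_h)-\inf_{f\in F}P_t^c(\ell_f)=\frac bd\,\big|\{j:h(a_j)\ne c_j\}\big|. \tag{5}$$

Let $Q_c=\prod_{i<t}P_i^c$. Suppose that $c$ and $c'$ differ only in coordinate $j$, and let $\rho=\sum_w\sqrt{Q_c(w)Q_{c'}(w)}$. This sum factors over the trials, so

$$\rho=\prod_{i<t}\left(1-\frac{1-\sqrt{1-b_i^2}}{d}\right)\ge1-\frac1d\sum_{i<t}b_i^2.$$

Therefore

$$1-\rho\le\frac1d\int_0^{b/(2\gamma)}(b-2\gamma u)^2\,du=\frac{b^3}{6\gamma d}<\frac1{18}.$$

By the Cauchy–Schwarz inequality,

$$\begin{aligned}
d_{TV}(Q_c,Q_{c'})&=\frac12\sum_w\Big|\sqrt{Q_c(w)}-\sqrt{Q_{c'}(w)}\Big|\Big(\sqrt{Q_c(w)}+\sqrt{Q_{c'}(w)}\Big)\\
&\le\sqrt{(1-\rho)(1+\rho)}\le\sqrt{2(1-\rho)}<\frac13.
\end{aligned}$$

The events $h_t(a_j)\ne c_j$ and $h_t(a_j)\ne c'_j$ are complementary, so

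$$Q_c\{h_t(a_j)\ne c_j\}+Q_{c'}\{h_t(a_j)\ne c'_j\}>\frac23.$$

Averaging over such pairs shows that, for uniformly random $c$ and each $j$, the probability that $h_t(a_j)\neq c_j$ exceeds $1/3$. The expectation of (5) for $h=h_t$ then exceeds $b/3=\epsilon$, and so it does for some fixed $c$. Since the strategy and $t$ were arbitrary, the theorem follows. □

## 5 Conclusion

Both sufficient conditions of Barve and Long follow from one inequality, which bounds an expected maximum of products by a weighted count of shattered subsamples. Taking $\lambda=\epsilon/4$ gives agnostic learning, and taking $\lambda=1$ gives solid learning.

The logarithm enters through the factor $\theta^{-d}$ in Corollary 4. It would be interesting to know whether a similar induction can remove it in the agnostic model, and so give Long's bound [Lon99] without chaining.
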